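# Pareto front approximation with shared multipliers: how many are needed, and how to find them

Claude

*Autonomous unpublished manuscript*

**2020 MSC:** 90C29, 90C30, 90C60

**Keywords:** Multi-objective optimization; Augmented Lagrangian method; Pareto front approximation; Shared multipliers; Worst-case complexity

## Abstract

We study augmented Lagrangian methods that approximate the Pareto front of a problem with $m\ge2$ objectives and $p$ constraints, using one multiplier vector for all the points computed in an iteration. We consider normalized problems with bounded multipliers and a weakly convex perturbation function. After scaling, this class contains every convex problem over a compact set with a Slater point. For accuracy $\varepsilon$ and penalty parameter $1\le\tau\le1/\varepsilon$, we prove that the worst-case number of multiplier vectors needed to build the front from subproblem solutions is

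$$N=\min\{(\varepsilon\sqrt\tau)^{-(m-1)},\ (\varepsilon\tau)^{-p}\},$$

up to constants depending on $m$ and $p$. The lower bound holds for smooth convex problems and for all penalty functions with $\tau$-Lipschitz gradient. We also give a method that keeps the penalty fixed and finds suitable multipliers with $N^{1+o(1)}$ exactly solved subproblems.

## 1. Introduction

The purpose of many computations in multi-objective optimization is to produce a list of solutions from which a decision maker can choose. Methods that update such a list as a whole have been developed both without derivatives (Custódio et al., 2011) and with them (Fliege and Vaz, 2016; Lapucci et al., 2024).

For constrained problems, Cocchi et al. (2021) proposed FRONT-ALAMO, a list version of the augmented Lagrangian method of Cocchi and Lapucci (2020), and proved that its limit points are feasible and Pareto-stationary. Its distinctive feature is that the whole list shares one multiplier vector and one penalty parameter. Each iteration is thus a single multi-objective subproblem, whose solutions can be compared by dominance.

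Sharing has a cost. In scalar optimization, the advantage of an augmented Lagrangian over a pure penalty is that the right multiplier gives the solution with a moderate penalty parameter. On a Pareto front, however, the right multiplier changes from point to point (Tanino and Sawaragi, 1979). One can compensate by raising the penalty, which worsens the conditioning, or by using several multipliers, which requires more subproblems.

Existing complexity results do not quantify this trade-off. The bounds for list methods by Lapucci et al. (2024) and Cristofari et al. (2025) concern stationarity in unconstrained problems. Sandwich and outer approximation schemes (Rote, 1992; Ararat et al., 2024) cover convex fronts, but assume that constrained scalar problems can be solved directly. The classical theory of the method of multipliers (Rockafellar, 1976) and of its acceleration (Güler, 1992) treats one solution at a time.

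The contribution of this paper is to determine the trade-off. Let

$$N(\varepsilon,\tau)=\min\{(\varepsilon\sqrt\tau)^{-(m-1)},\ (\varepsilon\tau)^{-p}\},\qquad 1\le\tau\le1/\varepsilon .$$

For normalized problems with bounded multipliers and a weakly convex perturbation function (Assumption 2.1), we prove the following.

i) An $\varepsilon$-approximation of the whole front can be assembled from the solutions of $O(N(\varepsilon,\tau))$ augmented Lagrangians with penalty $\tau$ (Proposition 4.1). No second-order condition, uniqueness of multipliers or differentiability is required.

ii) Suitable multipliers can be found by solving $N(\varepsilon,\tau)^{1+o(1)}$ subproblems exactly. For $m\ge3$ the overhead is polylogarithmic (Theorem 4.4).

iii) On some smooth convex problems, every such list needs $\Omega(N(\varepsilon,\tau))$ multipliers, even if they are chosen with full knowledge of the problem. Other penalty functions with $\tau$-Lipschitz gradient do no better (Theorem 5.1).

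iv) In particular, the single multiplier of FRONT-ALAMO can force a penalty of order $1/\varepsilon$, the same order as in a pure penalty method (Remark 5.1).

The first term of $N$ is independent of the number of constraints, and for $p\ge m$ each term is the smaller one in some range of $\tau$. To our knowledge, these are the first tight bounds on the sharing of multipliers along a front.

Result ii) is the hardest. The usual accelerated bound for a single point is of order $(\varepsilon\tau)^{-1/2}$ multiplier updates, and computing the multipliers independently would introduce such a factor. We avoid it by organizing the multipliers in a tree.

The construction borrows three ideas. The first is the sampling of convex surfaces by Dudley (1974) and Bronshteyn and Ivanov (1975). The second is the recursive regularization of Allen-Zhu (2018). The third is covering by Macbeath regions (Ewald et al., 1970; Bárány and Larman, 1988), which Arya et al. (2017) arranged in hierarchies.

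Section 2 introduces the setting and the tools. Section 3 describes the algorithm, which is analyzed in Section 4. Section 5 contains the lower bound, and Section 6 concludes. A geometric lemma is proved in Appendix A.

## 2. Preliminaries

We consider the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_m(x))^T\qquad\text{s.t.}\quad g(x)\le0, \tag{1}$$

where $m\ge2$, the set $X\subset\mathbb R^n$ is compact, and $F:X\to\mathbb R^m$ and $g:X\to\mathbb R^p$ are continuous, with $p\ge1$. The set $X$ holds the constraints that are not penalized. The feasible set $\Omega$ is assumed nonempty.

Norms are Euclidean and vector inequalities are componentwise. We write $e$ for the vector of ones and $a_+,a_-$ for positive and negative parts. We set $d=m-1$, identify $Y=\{y\in\mathbb R^m: e^Ty=0\}$ with $\mathbb R^d$, and denote its unit ball by $D$. The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line.

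An $h$-net of a set is a subset within distance $h$ of each of its points. In a ball of radius $r$ in $\mathbb R^k$, every $h$-separated subset has at most $(1+2r/h)^k$ points, and a maximal one is an $h$-net.

**Definition 2.1.** Let $G$ be a vector function on a set $S$. A point $x'$ *dominates* $x$ if $G(x')\le G(x)$ and $G(x')\ne G(x)$. A point $x\in S$ is *Pareto optimal* if no point of $S$ dominates it, and *weakly Pareto optimal* if no $x'\in S$ has $G(x')<G(x)$. For differentiable $G$, the point $x$ is *$\varepsilon$-Pareto-stationary* if $\max_j\nabla G_j(x)^Ts\ge-\varepsilon$ whenever $\|s\|\le1$.

**Definition 2.2.** A finite list $A\subset X$ is an *$\varepsilon$-approximation* for (1) if $\|g(x)_+\|\le\varepsilon$ for all $x\in A$ and, for every $\bar x\in\Omega$, some $x\in A$ satisfies $F(x)\le F(\bar x)+\varepsilon e$.

**Definition 2.3** (Cocchi and Lapucci, 2020). The *multi-objective augmented Lagrangian* is

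$$\mathcal L_\tau(x,\mu)=F(x)+\frac\tau2\,\|(g(x)+\mu/\tau)_+\|^2\,e .$$

We allow any $\mu\in\mathbb R^p$. We say that a list is *generated* by a set $\mathcal M$ of multipliers if each of its points is weakly Pareto optimal on $X$ for $\mathcal L_\tau(\cdot,\mu)$, for some $\mu\in\mathcal M$.

We parametrize fronts as in Pascoletti and Serafini (1984). For $y\in Y$ and $u\in\mathbb R^p$, let

$$\varphi_y(x)=\max_j\,(f_j(x)-y_j),\qquad v(y,u)=\min\{\varphi_y(x):x\in X,\ g(x)\le u\},$$

with $\min\emptyset=+\infty$. The *perturbation function* $v$ is lower semicontinuous by compactness.

**Assumption 2.1.**

(a) $\|F(x)\|_\infty\le1$ for all $x\in\Omega$.

(b) $v(y,u)\ge v(y,0)-\|u\|$ for all $y$ and $u$.

(c) The function $V(y,u)=v(y,u)+\frac14(\|y\|^2+\|u\|^2)$ is convex.

If $X$, $F$ and $g$ are convex, then $v$ is convex and (c) holds. Suppose also that $g(\hat x)\le-se$ for some $\hat x\in X$ and $s>0$. Scale $F$ so that $\|F\|_\infty\le1$ on $X$, and scale $g$ so that $s=2$. A point with $g(x)\le u$ becomes feasible when mixed with $\hat x$ with weight $\|u\|/(2+\|u\|)$. This raises each objective by at most $\|u\|$, so (b) holds too.

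The assumption also allows some concave fronts. An example is $F(x)=\frac12(x_1,-x_1)^T-(x_1^2/16+x_2/4)e$ with $g(x)=x_2$ and $X=[-1,1]^2$.

Assumption 2.1 and $\tau\ge1$ are in force until the end of Section 4. Let $x(y,\mu)$ be any minimizer in the definition

$$E(y,\mu)=\min_{x\in X}\max_j\,\big(\mathcal L_\tau(x,\mu)_j-y_j\big)+\frac{\|y\|^2}4-\frac{\|\mu\|^2}{2\tau}.$$

This point is weakly Pareto optimal for $\mathcal L_\tau(\cdot,\mu)$. Its *residual* is $u(y,\mu)=\max\{g(x(y,\mu)),-\mu/\tau\}$, with the maximum taken componentwise.

An *outer iteration* chooses one multiplier $\mu$ and solves the corresponding multi-objective subproblem exactly. It makes $x(y,\mu)$, $u(y,\mu)$ and $E(y,\mu)$ available for all $y$. We count outer iterations only.

**Lemma 2.1.**

(a) *$E$ is convex in $y$, and $E(y,\mu)-\|y\|^2/4$ is $1$-Lipschitz in $y$.*

(b) *$E$ is concave in $\mu$, and its gradient $\nabla_\mu E=u(y,\mu)$ is $(2/\tau)$-Lipschitz in $\mu$. For every strongly convex quadratic $q$, the same holds for $\mu\mapsto\min_y\{E(y,\mu)+q(y)\}$, with $u$ evaluated at the minimizing $y$.*

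(c) *For each $y$ there is $\mu_y$ with $\|\mu_y\|\le1$ and $E(y,\mu_y)=\max_\mu E(y,\mu)=V(y,0)$. Moreover, $E(y,0)\ge V(y,0)-1/\tau$.*

*Proof.* The minimum of $\mu^Tu+\frac\tau2\|u\|^2$ over $u\ge g(x)$ is attained at $\max\{g(x),-\mu/\tau\}$. It equals $\frac\tau2\|(g(x)+\mu/\tau)_+\|^2-\|\mu\|^2/(2\tau)$. Hence

$$E(y,\mu)=\min_u\Big\{V(y,u)+\mu^Tu+\frac{\tau-1/2}2\|u\|^2\Big\}, \tag{2}$$

and $u(y,\mu)$ is the unique minimizer.

(a) Convexity follows from (2), and the Lipschitz property follows from the definition of $E$.

(b) By (2), both functions have the form $\mu\mapsto-\Theta^*(-\mu)$, where $\Theta$ is proper, closed and strongly convex with modulus $\tau-1/2\ge\tau/2$. The claim is the standard smoothness property of the conjugate $\Theta^*$.

(c) Taking $u=0$ in (2) gives $E(y,\cdot)\le V(y,0)$. By Assumption 2.1(b), the origin minimizes $V(y,\cdot)+\|\cdot\|$. So $V(y,\cdot)$ has a subgradient $-\mu_y$ at the origin with $\|\mu_y\|\le1$, and (2) gives $E(y,\mu_y)\ge V(y,0)$. The last claim follows from (b). ∎

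The next lemma reduces front approximation to making residuals small.

**Lemma 2.2.** *Suppose that for every $y\in\sqrt m\,D$ some $\mu\in\mathcal M$ satisfies*

$$\|\mu\|\le2,\qquad\|u(y,\mu)\|\le\varepsilon/4. \tag{3}$$

*Then the corresponding points $x(y,\mu)$, with $y$ in a finite $(\varepsilon/4)$-net of $\sqrt m\,D$, form an $\varepsilon$-approximation generated by $\mathcal M$.*

*Proof.* Write $x=x(y,\mu)$ and $u=u(y,\mu)$. Since $g(x)\le u$, we have $\|g(x)_+\|\le\varepsilon/4$. Also

$$\varphi_y(x)+\mu^Tu+\tfrac\tau2\|u\|^2=E(y,\mu)-\|y\|^2/4\le v(y,0),$$

so $\varphi_y(x)\le v(y,0)+\varepsilon/2$.

Given $\bar x\in\Omega$, write $F(\bar x)=\bar y+te$ with $\bar y\in\sqrt m\,D$, and choose $y$ in the net within $\varepsilon/4$ of $\bar y$. Then $v(y,0)\le t+\varepsilon/4$. Therefore $F(x)\le y+(t+3\varepsilon/4)e\le F(\bar x)+\varepsilon e$. ∎

We use two standard facts (Nesterov, 2004, Sections 2.1–2.2). If $\Psi$ is concave with $L$-Lipschitz gradient, then

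$$\|\nabla\Psi(\mu)\|^2\le2L\,(\max\Psi-\Psi(\mu)). \tag{4}$$

If $\Psi$ is also $\sigma$-strongly concave, then $k$ steps of the accelerated gradient method multiply the gap $\max\Psi-\Psi(\mu)$ by at most $2(1-\sqrt{\sigma/L})^k$.

Finally, we need to cover a set by few regions on which a convex function is almost affine. A *symmetric body* is a compact convex set $B=-B$ with nonempty interior. By John's theorem, there are linear coordinates in which $D\subset B\subset\sqrt d\,D$.

**Lemma 2.3.** *Let $U:\mathbb R^d\to\mathbb R$ be convex, let $K\subset\sqrt d\,D$, and suppose that $|U|\le1$ on $K+D/8$. For $0<\gamma\le1$ there are at most $C\gamma^{-d/2}$ points $y_k\in K$ and symmetric bodies $B_k\subset D/8$ such that the sets $y_k+B_k/2$ cover $K$ and*

$$U(y_k+\delta)+U(y_k-\delta)-2U(y_k)\le\gamma/2\qquad\text{for all }\delta\in B_k .$$

The proof is in Appendix A.

## 3. The algorithm

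The method, which we call FRONT-TREE, builds a tree of multipliers. Each multiplier is responsible for a part of the front, and its children refine it on smaller parts.

A *regularizer* is a function $R(\mu)=\sum_i\frac{\sigma_i}2\|\mu-\nu_i\|^2$ with $\sigma_i>0$. We write $\sigma(R)=\sum_i\sigma_i$ and define the convex function

$$V_R(y)=\max_\mu\,\{E(y,\mu)-R(\mu)\}.$$

**Definition 3.1.** A *node* $(\bar y,B,\nu,R,\ell,H)$ consists of a point $\bar y\in Y$, a symmetric body $B$, a multiplier $\nu$, a regularizer $R$, an affine function $\ell$ and a height $H>0$. It is *valid* if

$$\ell\le E(\cdot,\nu)-R(\nu)\ \text{ on }Y,\qquad V_R\le\ell+H\ \text{ on }\bar y+B .$$

At a valid node, $\nu$ solves the regularized dual problem to accuracy $H$ for all $y\in\bar y+B$ at once. Algorithm 1 reduces this error to a prescribed value $\Gamma$ on the smaller set $\bar y+B/2$.

> **Algorithm 1: Split.**
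>
> **Input:** a valid node $(\bar y,B,\nu,R,\ell,H)$ and $\Gamma\in(0,H]$.
>
> 1. Choose affine coordinates on $Y$ in which $\bar y=0$ and $D\subset B\subset\sqrt d\,D$. Set $\gamma=\Gamma/H$ and $\Phi(y,\mu)=(E(y,\mu)-R(\mu)-\ell(y))/H$.
> 2. Let $Z$ be a $\sqrt{\gamma/2}$-net of $(\sqrt d+4)D$ with at most $C\gamma^{-d/2}$ points.
> 3. For each $z\in Z$, apply the accelerated gradient method, started at $\nu$, to
> $$\Psi_z(\mu)=\min_y\{\Phi(y,\mu)+\tfrac12\|y-z\|^2\}.$$
> Take enough steps to obtain $\mu_z$ with $\Psi_z(\mu_z)\ge\max\Psi_z-\gamma/4$.
> 4. Apply Lemma 2.3 to $U=\max_{z\in Z}\Phi(\cdot,\mu_z)$ and $K=B/2$, obtaining pairs $(y_k,B_k)$.
> 5. For each $k$, let $\nu_k$ be a multiplier $\mu_z$ that attains the maximum in $U(y_k)$. Let $\ell_k$ be an affine function supporting $E(\cdot,\nu_k)-R(\nu_k)$ at $y_k$.
>
> **Return** the tuples $(y_k,B_k,\nu_k,\ell_k)$, in the original coordinates.

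We now fix the parameters of the tree. Given $0<\varepsilon\le1/\tau$, let $\eta\in(0,1)$ solve $(20+4\log_2(1/\eta))\,\eta=\varepsilon$. Set $a_0=(\eta\tau)^{-1/2}$, which exceeds $4$, and $\lambda=\log_2a_0$. Define $a_0>a_1>\dots>a_J=1$ as follows.

- If $m=2$, take $J=\lceil\sqrt\lambda\,\rceil$ and $a_j=a_0^{1-j/J}$.
- If $m\ge3$, take $a_{j+1}=\sqrt{a_j}$ as long as $a_j\ge4$, and then end with $a_J=1$.

In both cases $a_j\ge\sqrt2\,a_{j+1}$ and $J\le1+\lambda\le1+\frac12\log_2(1/\eta)$. With

$$\Gamma_j=\eta^2\tau a_j^2,\qquad\sigma_j=\frac1{\tau a_j^2},$$

we therefore have

$$\sigma_j\Gamma_j=\eta^2,\quad\Gamma_0=\sigma_0=\eta,\quad\sum_{i\ge j}\Gamma_i\le2\Gamma_j,\quad\sum_{i<J}\sigma_i\le\frac1\tau,\quad(2J+3)\eta\le\frac\varepsilon4. \tag{5}$$

> **Algorithm 2: FRONT-TREE.**
>
> **Input:** $\tau\ge1$ and $0<\varepsilon\le1/\tau$.
>
> 1. Let $\ell$ be an affine function supporting $E(\cdot,0)$ at $0$. Level $0$ consists of the root $(0,\,2\sqrt m\,D,\,0,\,\frac{\sigma_0}2\|\cdot\|^2,\,\ell,\,5m)$.
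> 2. For $j=0,\dots,J-1$, apply Split with $\Gamma=\Gamma_{j+1}$ to each node of level $j$. If that node has regularizer $R$, add to level $j+1$ its children
> $$\big(y_k,\ B_k,\ \nu_k,\ R+\tfrac{\sigma_{j+1}}2\|\cdot-\nu_k\|^2,\ \ell_k,\ \Gamma_{j+1}\big).$$
> 3. Let $\mathcal M$ be the set of multipliers at level $J$. Form the list of Lemma 2.2 and remove its points that are dominated, with respect to $F$, by other points of the list.
>
> **Return** the list.

**Remark 3.1.** As in FRONT-ALAMO, every outer iteration uses one multiplier and one penalty for all points. Here, however, the penalty never changes, and the final list combines points from different iterations.

**Remark 3.2.** Nodes become more numerous down the tree, but their dual problems become better conditioned because $\sigma_j$ grows. The two effects offset each other. Centering each new regularization term at an accurate multiplier keeps the bias it introduces small.

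## 4. Convergence analysis

We first show that few multipliers suffice when the problem is known.

**Proposition 4.1.** *Let Assumption 2.1 hold and let $1\le\tau\le1/\varepsilon$. Then an $\varepsilon$-approximation is generated by each of the following:*

(a) *a set of at most $C(\varepsilon\sqrt\tau)^{-d}$ multipliers that depends on the problem;*

(b) *a set of at most $(17/(\varepsilon\tau))^p$ multipliers that does not depend on the problem.*

*Proof.* (a) For $y\in\sqrt m\,D$, let $w_y$ be a subgradient of $E(\cdot,\mu_y)$ at $y$, and set $z(y)=y+w_y$. By Lemma 2.1(a), $\|z(y)\|\le C$. Put $h=\varepsilon\sqrt\tau/4\le1$, and choose points $y_k$ such that the $z(y_k)$ form a maximal $h$-separated subset of the image of $z$. There are at most $Ch^{-d}$ of them.

Given $y$, choose $k$ with $\|z(y)-z(y_k)\|\le h$. The subgradient inequalities and Lemma 2.1(c) give

$$E(y,\mu_{y_k})\ge V(y_k,0)+w_{y_k}^T(y-y_k),\qquad V(y_k,0)\ge V(y,0)+w_y^T(y_k-y).$$

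Using $a^Tb\le\|a+b\|^2/4$, we obtain

$$V(y,0)-E(y,\mu_{y_k})\le(w_y-w_{y_k})^T(y-y_k)\le h^2/4 .$$

By (4), $\|u(y,\mu_{y_k})\|\le h/\sqrt\tau=\varepsilon/4$. Thus Lemma 2.2 applies to $\{\mu_{y_k}\}$.

(b) Take an $(\varepsilon\tau/8)$-net of the unit ball of $\mathbb R^p$ with at most $(17/(\varepsilon\tau))^p$ points. Since $u(y,\mu_y)=0$, the net point nearest to $\mu_y$ satisfies (3) by Lemma 2.1(b). ∎

We next turn to the algorithm, starting with a single refinement.

**Proposition 4.2.** *Algorithm 1 is well defined. It returns at most $C(H/\Gamma)^{d/2}$ tuples, the sets $y_k+B_k/2$ cover $\bar y+B/2$, and*

$$\ell_k\le E(\cdot,\nu_k)-R(\nu_k)\ \text{ on }Y,\qquad V_R\le\ell_k+\Gamma\ \text{ on }y_k+B_k. \tag{6}$$

*The number of outer iterations it needs is at most*

$$C\Big(\frac H\Gamma\Big)^{d/2}\Big(1+\frac2{\sigma(R)\tau}\Big)^{1/2}\log\frac{3H}\Gamma .$$

*Proof.* We use the coordinates of step 1. Let $\phi(y)=\max_\mu\Phi(y,\mu)$. Validity of the node means that $\Phi(\cdot,\nu)\ge0$ everywhere and $\phi\le1$ on $B$. In particular, $\phi\ge0$.

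*Cost.* For $z\in Z$ we have $\Psi_z(\nu)\ge0$ and $\max\Psi_z\le\phi(0)+\|z\|^2/2\le C$. By Lemma 2.1(b), $\Psi_z$ is smooth and strongly concave, with condition number at most $\kappa=1+2/(\sigma(R)\tau)$. Each gradient costs one outer iteration, and $C\sqrt\kappa\log(3/\gamma)$ steps suffice in step 3. One more outer iteration provides $\Phi(\cdot,\mu_z)$. Summing over $Z$ gives the stated bound.

*Accuracy of $U$.* Clearly $U\le\phi$. We claim that

$$\phi\le U+\gamma/2\qquad\text{on }\tfrac34B. \tag{7}$$

Let $y\in\frac34B$, let $\mu^*$ maximize $\Phi(y,\cdot)$, and let $w$ be a subgradient of $\Phi(\cdot,\mu^*)$ at $y$. Then $w$ is also a subgradient of $\phi$ at $y$. Since $y+D/4\subset B$ and $0\le\phi\le1$ on $B$, we have $\|w\|\le4$. Hence some $z\in Z$ satisfies $\|z-y-w\|^2\le\gamma/2$. For this $z$,

$$\Psi_z(\mu^*)\ge\min_{y'}\{\phi(y)+w^T(y'-y)+\tfrac12\|y'-z\|^2\}=\phi(y)+w^T(z-y)-\tfrac12\|w\|^2 .$$

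It follows that

$$\Phi(y,\mu_z)\ge\Psi_z(\mu_z)-\tfrac12\|y-z\|^2\ge\phi(y)-\tfrac\gamma4-\tfrac12\|z-y-w\|^2\ge\phi(y)-\tfrac\gamma2,$$

which proves (7).

*The output.* By (7), $|U|\le1$ on $\frac34B\supset B/2+D/8$. So Lemma 2.3 applies, and it gives the covering property and the number of tuples. The first inequality in (6) holds by the choice of $\ell_k$.

The affine function $\tilde\ell_k=(\ell_k-\ell)/H$ supports $\Phi(\cdot,\nu_k)$ at $y_k$, and hence supports $U$ there. Thus $U-\tilde\ell_k$ is nonnegative and vanishes at $y_k$. For $\delta\in B_k$ this gives

$$(U-\tilde\ell_k)(y_k+\delta)\le U(y_k+\delta)+U(y_k-\delta)-2U(y_k)\le\gamma/2 .$$

Since $y_k+B_k\subset\frac34B$, inequality (7) yields $\phi\le\tilde\ell_k+\gamma$ on $y_k+B_k$. This is the second inequality in (6). ∎

We now show that the accumulated regularization does not spoil the final multipliers.

**Proposition 4.3.** *All nodes built by Algorithm 2 are valid. For every $y\in\sqrt m\,D$, some multiplier at level $J$ satisfies (3).*

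*Proof.* At the root, Lemma 2.1(a) shows that the slope of $\ell$ has norm at most $1$. By Lemma 2.1(a) and (c), for $\|y\|\le2\sqrt m$,

$$V_R(y)-\ell(y)\le1/\tau+E(y,0)-\ell(y)\le1+2\|y\|+\|y\|^2/4\le5m .$$

So the root is valid. The regularizer of a child is at least that of its parent, and the two agree at the child's multiplier. Validity of all nodes therefore follows from (6) by induction.

Fix $y\in\sqrt m\,D$. By the covering property, there is a path from the root to level $J$ such that $y\in\bar y+B/2$ at each of its nodes. Let $\nu_0=0,\nu_1,\dots,\nu_J$ and $R_0,\dots,R_J$ be the multipliers and regularizers along the path. Put $V_j=V_{R_j}(y)$, $R_{-1}=0$ and $V_{-1}=V(y,0)$.

Testing with $\mu_y$ gives $V_0\ge V_{-1}-\Gamma_0$. For $1\le j\le J$, (6) gives

$$V_j\ge E(y,\nu_j)-R_{j-1}(\nu_j)\ge V_{j-1}-\Gamma_j. \tag{8}$$

Let $\nu=\nu_J$ and $0\le i<J$. Chaining these inequalities and using (5),

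$$E(y,\nu)-R_{J-1}(\nu)\ge V_{i-1}-2\Gamma_i\ge E(y,\nu)-R_{i-1}(\nu)-2\Gamma_i .$$

Hence $\frac{\sigma_i}2\|\nu-\nu_i\|^2\le R_{J-1}(\nu)-R_{i-1}(\nu)\le2\Gamma_i$, that is,

$$\sigma_i\|\nu-\nu_i\|\le2\sqrt{\sigma_i\Gamma_i}=2\eta .$$

For $i=0$ this says $\|\nu\|\le2$. Summing over $i$ gives $\|\nabla R_{J-1}(\nu)\|\le2J\eta$.

By (5), the gradient of $E(y,\cdot)-R_{J-1}$ is $(3/\tau)$-Lipschitz. By (8), the gap of this function at $\nu$ is at most $\Gamma_J=\eta^2\tau$. So (4) gives $\|u(y,\nu)-\nabla R_{J-1}(\nu)\|\le\sqrt6\,\eta$. We conclude that $\|u(y,\nu)\|\le(2J+3)\eta\le\varepsilon/4$. ∎

We can now state the main algorithmic result. For $N\ge1$, let

$$\Xi(N)=\begin{cases}\exp\big(C\sqrt{\log 3N}\big),&m=2,\\ (\log3N)^C,&m\ge3.\end{cases}$$

**Theorem 4.4.** *Let Assumption 2.1 hold, let $1\le\tau\le1/\varepsilon$, and set $N_1=(\varepsilon\sqrt\tau)^{-(m-1)}$. Algorithm 2 returns an $\varepsilon$-approximation after at most $CN_1\Xi(N_1)$ outer iterations, where the constants depend only on $m$.*

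*If the multipliers of Proposition 4.1(b) are used instead whenever $(\varepsilon\tau)^{-p}<N_1$, the number of outer iterations is $O(N\,\Xi(N))$, where $N=N(\varepsilon,\tau)$ and the implied constant depends on $m$ and $p$.*

*Proof.* Correctness follows from Proposition 4.3 and Lemma 2.2, since removing dominated points preserves Definition 2.2.

Let level $j$ have $n_j$ nodes of height $H_j$, so that $H_0=5m$ and $H_j=\Gamma_j$ for $j\ge1$. Proposition 4.2 gives $n_jH_j^{d/2}\le C^{j+1}$ by induction. At level $j$ we have $\sigma(R)\ge\sigma_j$ and $H_j/\Gamma_{j+1}\le5m/\eta^2$. Splitting this level therefore costs at most

$$C^{j+2}\,\Gamma_{j+1}^{-d/2}\,a_j\log(1/\eta)=C^{j+2}(\eta\sqrt\tau)^{-d}\,\frac{a_j}{a_{j+1}^d}\,\log(1/\eta)$$

outer iterations.

If $m=2$, then $a_j/a_{j+1}\le2^{\sqrt\lambda}$ and $J\le\sqrt\lambda+1$. If $m\ge3$, then $a_j/a_{j+1}^d\le4$ and $J\le1+\log_2\lambda$. In both cases

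$$\eta\ge\frac{\varepsilon}{C\log(3/\varepsilon)},\qquad\lambda\le\log_2(1/\eta)\le C\log(3/\varepsilon).$$

Finally, $N_1\ge\varepsilon^{-1/2}$, so $\log(3/\varepsilon)\le2\log3N_1$. Summing over $j<J$ proves the first bound. The second follows from it and Proposition 4.1(b). ∎

**Remark 4.1.** Fix $\tau\ge1$ and let $A^k$ be the lists obtained for tolerances $\varepsilon_k\to0$. Every limit point $\bar x$ of a sequence $x^k\in A^k$ is feasible. It is also weakly Pareto optimal. Indeed, if $x'\in\Omega$ had $F(x')<F(\bar x)$, the point of $A^k$ that approximates $x'$ would dominate $x^k$ for some large $k$.

Conversely, let $x'$ be Pareto optimal. The limit points of its approximations are feasible with value at most $F(x')$, so their values converge to $F(x')$. Under Assumption 2.1, the whole front is thus recovered with a constant penalty.

## 5. Lower bounds

We now show that Proposition 4.1 is sharp. The result covers every subproblem of the form $F(x)+P(g(x))e$ in which $\nabla P$ is $\tau$-Lipschitz. This includes all augmented Lagrangians with penalty parameter at most $\tau$.

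**Theorem 5.1.** *For $m\ge2$ and $p\ge1$ there is $c=c(m,p)>0$ with the following property. Let $1\le\tau\le1/\varepsilon$. Then some convex problem satisfying Assumption 2.1, with linear constraints $g$ and objectives with $4$-Lipschitz gradients, requires $cN(\varepsilon,\tau)$ subproblems in the following sense.*

*Let $P_1,\dots,P_T:\mathbb R^p\to\mathbb R$ have $\tau$-Lipschitz gradients, and let $A$ be an $\varepsilon$-approximation. Suppose that each point of $A$ is either weakly Pareto optimal on $X$ or $\varepsilon$-Pareto-stationary for one of the functions $F+(P_k\circ g)e$. Then $T\ge cN(\varepsilon,\tau)$.*

*Proof.* We place many test points on the front, each of which requires a different multiplier. In this proof, $c$ denotes positive constants depending on $m$ and $p$. Set

$$r=\frac1{8m},\qquad\rho=4(4m+17\sqrt p)\,\varepsilon\tau,\qquad h=\frac\rho{\sqrt\tau}.$$

If $\rho>r$, then $N(\varepsilon,\tau)$ is bounded by a constant and the claim follows from $T\ge1$. So assume $\rho\le r$.

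*Step 1: test points and multipliers.* We construct at least $cN(\varepsilon,\tau)$ pairs $(t_i,M_i)\in Y\times\mathbb R^p$ such that

$$\|t_i\|\le\frac1{2m},\quad M_i\ge\frac{e}{8\sqrt p},\quad\|M_i\|\le\frac14,\quad\rho\le\|M_i-M_j\|\le\sqrt\tau\,\|t_i-t_j\|\ \ (i\ne j). \tag{9}$$

The cube $[\frac1{8\sqrt p},\frac1{8\sqrt p}+\frac r{\sqrt p}]^p$ has diameter $r$. It contains a grid of spacing $\rho$ with $k\ge r/(\rho\sqrt p)$ points per side. Let $q=\min\{d,p\}$. Fixing the last $p-q$ coordinates divides the grid into $k^{p-q}$ slices of $k^q$ points each.

The lattice $(3r/\sqrt\tau)\mathbb Z^d$ has at least $c\tau^{d/2}$ points in $3rD$, including the origin. Match as many slices as possible with distinct points among these. Shrink each matched slice by the factor $1/\sqrt\tau$, and place an isometric copy of the result in $Y$ with one point at the matched lattice point. Let the $M_i$ be the points of the matched slices and the $t_i$ their images.

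Then $\|t_i\|\le4r$. Within a slice, the last inequality in (9) is an equality. Points from different slices satisfy $\|t_i-t_j\|\ge r/\sqrt\tau$, so (9) holds for them too. The number of pairs is $k^p$ if $p\le d$, and at least $\min\{c\tau^{d/2}k^d,k^p\}$ otherwise. Since $k\ge c/(\varepsilon\tau)$, this is at least $cN(\varepsilon,\tau)$.

*Step 2: the problem.* For $x=(t,\xi)\in Y\times\mathbb R^p$, define

$$g(x)=\xi/\sqrt\tau,\qquad\ell_i(x)=t_i^Tt-\tfrac12\|t_i\|^2-M_i^Tg(x),\qquad b_i=\nabla\ell_i .$$

With $\alpha$ ranging over probability vectors, let

$$\psi(x)=\max_\alpha\Big\{\sum_i\alpha_i\big(\ell_i(x)+\tfrac18\|b_i\|^2\big)-\tfrac18\Big\|\sum_i\alpha_ib_i\Big\|^2\Big\}.$$

By the minimax theorem, $\psi$ is the Moreau envelope

$$\psi(x)=\min_{x'}\Big\{\max_i\big(\ell_i(x')+\tfrac18\|b_i\|^2\big)+2\|x-x'\|^2\Big\}.$$

Thus $\psi$ is convex, and its gradient is $4$-Lipschitz and lies in the convex hull of the $b_i$. Taking $\alpha$ to be a unit vector shows that $\psi\ge\ell_i$.

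By (9), $\|b_j-b_i\|^2\le2\|t_j-t_i\|^2$. The variance of the $b_j$ under $\alpha$ is at most $\sum_j\alpha_j\|b_j-b_i\|^2$. Therefore

$$\begin{aligned}\psi(x)-\ell_i(x)&\le\max_j\big\{\ell_j(x)-\ell_i(x)+\tfrac14\|t_j-t_i\|^2\big\}\\&\le\max_j\ \|t_j-t_i\|\big(\|t-t_i\|+\|\xi\|-\tfrac14\|t_j-t_i\|\big).\end{aligned}$$

The $t_j$ are $h$-separated and $\psi\ge\ell_i$, so

$$\psi(x)=\ell_i(x)\ \text{ and }\ \nabla\psi(x)=b_i\qquad\text{whenever }\|t-t_i\|+\|\xi\|\le h/4. \tag{10}$$

Let $X$ be the ball of radius $1/2$ about the origin, and let $F(x)=t+\psi(x)e$. The points $x_i=(t_i,0)$ are feasible.

Assumption 2.1(a) holds because $0\le\psi(x_i)\le1/32$, $\|\nabla\psi\|\le\sqrt2/4$ and $\|x-x_i\|\le3/4$ on $X$. Replacing $\xi$ by $\min\{\xi,0\}$ makes any point of $X$ feasible and raises each objective by at most $\|g(x)_+\|/4$, which gives (b). Part (c) follows from convexity.

*Step 3: each test point is approximated by a nearby point.* Fix $i$, and take $x=(t,\xi)\in A$ with $F(x)\le F(x_i)+\varepsilon e$. Let $\delta=t-t_i$ and $s=\max_j\delta_j$. Since $e^T\delta=0$, we have $\|\delta\|\le\|se-\delta\|\le\|se-\delta\|_1=ms$. Using $\psi\ge\ell_i$ and (9),

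$$\varepsilon\ge s+t_i^T\delta-M_i^Tg(x)\ge\frac{\|\delta\|}{2m}-\frac\varepsilon4+\frac{\|g(x)_-\|}{8\sqrt p}.$$

Hence $\|\delta\|\le4m\varepsilon$ and $\|g(x)\|\le17\sqrt p\,\varepsilon$. It follows that $\|\delta\|+\|\xi\|\le h/4$. So (10) applies at $x$, and $x$ is interior to $X$.

*Step 4: each subproblem serves at most one test point.* Let $P$ be the penalty function associated with $x$. By (10), all components of $F+(P\circ g)e$ have the same gradient with respect to $\xi$ at $x$, namely

$$(\nabla P(g(x))-M_i)/\sqrt\tau .$$

This vector is zero if $x$ is weakly Pareto optimal, and has norm at most $\varepsilon$ if $x$ is $\varepsilon$-Pareto-stationary. In both cases,

$$\|\nabla P(0)-M_i\|\le\varepsilon\sqrt\tau+17\sqrt p\,\varepsilon\tau<\rho/2 .$$

The $M_i$ are $\rho$-separated, so different test points need different functions $P$. Thus $T\ge cN(\varepsilon,\tau)$. ∎

**Remark 5.1.** The argument also applies to FRONT-ALAMO on one fixed problem. Build the instance above for $\tau=1$ and for an accuracy $\varepsilon_0$ small enough to give two test points. Drop the restriction $x\in X$ and add $\operatorname{dist}(x,X)^2$ to each objective. The problem then has bounded level sets, as Cocchi et al. (2021) require, and Step 3 is unchanged.

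By their Proposition 4.2, the list after iteration $k$ consists of $\varepsilon_k$-Pareto-stationary points of $\mathcal L_{\tau_k}(\cdot,\mu^k)$. If it contains an $\varepsilon$-approximation with $\varepsilon\le\varepsilon_0$, Step 4 at the two test points gives

$$\rho\le2\varepsilon_k+34\sqrt p\,\varepsilon\tau_k .$$

Once $\varepsilon_k\le\rho/4$, the penalty $\tau_k$ must therefore be at least of order $1/\varepsilon$. For comparison, Lemmas 2.1 and 2.2 show that, under Assumption 2.1, the choice $\mu=0$ and $\tau=8/\varepsilon$ already generates an $\varepsilon$-approximation.

**Remark 5.2.** Assumption 2.1(c) cannot simply be omitted. Take $X=[-1,1]$, $g(x)=x$ and $f_j(x)=-x/2-|x|/4$ for all $j$. Parts (a) and (b) hold.

If $|x|<1/(8\tau)$, the second difference of the augmented Lagrangian at $x$ with step $1/(4\tau)$ is negative for every $\mu$. All subproblem solutions therefore have $|x|\ge1/(8\tau)$. Each of them either violates the constraint by at least $1/(8\tau)$ or is worse than $x=0$ by at least $1/(32\tau)$. So no set of multipliers generates an $\varepsilon$-approximation when $\varepsilon<1/(32\tau)$.

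## 6. Conclusions

We determined the worst-case cost of sharing multipliers along a Pareto front, for normalized problems with bounded multipliers and a weakly convex perturbation function. For $1\le\tau\le1/\varepsilon$, the necessary and sufficient number of multipliers has order $\min\{(\varepsilon\sqrt\tau)^{-(m-1)},(\varepsilon\tau)^{-p}\}$. A single multiplier has the same worst-case order as a pure penalty. A tree of multipliers recovers the whole front with a fixed penalty, and the better of this tree and a fixed grid uses a nearly optimal number of outer iterations.

The results have three limits. The upper bounds assume exact global solutions of the subproblems and do not count the work inside them or the geometric computations in $m-1$ dimensions. The lower bound concerns lists made of subproblem solutions, as in FRONT-ALAMO, and does not cover convex combinations of such solutions. Finally, we do not know whether the factor $\Xi$ in Theorem 4.4 can be removed.

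## Appendix A. Proof of Lemma 2.3

The lemma is a version, for functions, of known coverings by Macbeath regions. Comparing the volumes of regions and of their polars follows Arya et al. (2022).

We use two classical facts (Schneider, 2014). A convex body $S\subset\mathbb R^d$ with centroid $w$ satisfies $S-S\subset(d+1)(S-w)$. Also, by John's theorem, a symmetric body $B$ and its polar $B^\circ$ satisfy $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\ge d^{-d/2}(\operatorname{vol}D)^2$.

Let $W=U+\|\cdot\|^2$ and $\theta=\gamma/32$. For $y\in\mathbb R^d$, define

$$Q_y(\delta)=W(y+\delta)+W(y-\delta)-2W(y),\qquad B_y=\{\delta:Q_y(\delta)\le\theta\}.$$

The function $Q_y$ is convex and even, with $Q_y(0)=0$ and $Q_y(\delta)\ge2\|\delta\|^2$. So $B_y$ is a symmetric body contained in $D/8$, and the inequality required in the lemma holds on it.

*Covering.* Suppose that $y'\in y+B_y/2$. After subtracting from $W$ an affine function that supports it at $y$, we have $0\le W\le\theta$ on $y+B_y$. Thus $Q_{y'}\le2\theta$ on $B_y/2$, and convexity gives $B_y\subset4B_{y'}$. If moreover $y'\in y+B_y/8$, then $y\in y'+B_{y'}/2$, so also $B_{y'}\subset4B_y$.

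Consequently, if $y+B_y/34$ and $y'+B_{y'}/34$ share a point $x$, then $B_{y'}\subset4B_x\subset16B_y$. This implies $y'\in y+B_y/2$.

Now choose points $y_k\in K$ one at a time, for as long as possible, so that the sets $y_k+B_k/34$ are pairwise disjoint, where $B_k=B_{y_k}$. We show below that any such family has at most $C\theta^{-d/2}$ members, so the process stops. When it does, the sets $y_k+B_k/2$ cover $K$ by the previous paragraph.

*Sets of slopes.* Let $\Delta(y,w)=W(y)+W^*(w)-w^Ty\ge0$, and consider the closed convex sets

$$S_k=\{w:\Delta(y_k,w)\le\theta\}.$$

Each $w\in S_k$ satisfies $w^T\delta\le W(y_k+\delta)-W(y_k)+\theta$ for all $\delta$. Taking $\delta\in D/8$ shows that $S_k\subset CD$.

We claim that $S_k-S_k\supset\frac\theta2B_k^\circ$. Subtracting an affine function from $W$ only translates $S_k$, so we may assume $W\ge W(y_k)=0$. Then $\Delta(y_k,0)=0$.

Let $\delta$ be a boundary point of $B_k$. After changing its sign if necessary, $W(y_k+\delta)\ge\theta/2$. A subgradient $w'$ at $y_k+\delta$ satisfies

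$$w'^T\delta\ge\theta/2,\qquad\Delta(y_k,w')=w'^T\delta-W(y_k+\delta)\le w'^T\delta .$$

Scale $w'$ down to a vector $w$ with $w^T\delta=\theta/2$. Convexity gives $\Delta(y_k,w)\le\theta/2$, so both $w$ and $0$ lie in $S_k$. The support function of $S_k-S_k$ is thus at least $\theta/2$ on the boundary of $B_k$, which proves the claim.

Let $w_k$ be the centroid of $S_k$ and let $\beta=\theta/(4(d+1))$. Then $w_k+2\beta B_k^\circ\subset S_k$. Put $T_k=w_k+\beta B_k^\circ$.

*Bounded overlap.* Let $w\in T_k\cap T_l$ and $y\in y_l+B_l$. By the definition of $B_l$ and the nonnegativity of $\Delta$, we have $\Delta(y,w)\le2\Delta(y_l,w)+\theta\le3\theta$. For every $w'\in w+\beta B_k^\circ\subset S_k$,

$$(w'-w)^T(y-y_k)=\Delta(y,w)+\Delta(y_k,w')-\Delta(y,w')-\Delta(y_k,w)\le4\theta .$$

Hence $y_l+B_l\subset y_k+16(d+1)B_k$. Among the indices whose sets $T_l$ contain $w$, choose $k$ with the smallest $\operatorname{vol}B_k$. The sets $y_l+B_l/34$ are disjoint, so comparing volumes shows that there are at most $(544(d+1))^d$ such indices.

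*Counting.* Disjointness gives $\sum_k\operatorname{vol}B_k\le C$, and bounded overlap gives $\beta^d\sum_k\operatorname{vol}B_k^\circ\le C$. By the Cauchy–Schwarz inequality,

$$\sum_k(\operatorname{vol}B_k\cdot\operatorname{vol}B_k^\circ)^{1/2}\le C\beta^{-d/2}.$$

Each term is bounded below by a positive constant depending only on $d$. The family therefore has at most $C\gamma^{-d/2}$ members. ∎
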